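\documentclass[12pt]{article}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{mathrsfs}
\usepackage[margin = 2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{Exact finite-rank representation of smooth conditional distributions with power-law tails, with an application to conditional push-forward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional push-forward neural networks sample $Y\,|\,X=x$ through a separated expansion $\sum_{i\le r}\phi_i(x)\psi_i(U)$. We ask whether the rank $r$ has to grow with the accuracy, and show that the tails of the response decide the matter. Consider a conditional density on $[0,1]^d\times\R^q$ that is comparable to a product of power laws of non-integer index $\alpha$, with matching bounds on $d+\lfloor\alpha\rfloor+4$ derivatives. We prove that it is \emph{exactly} the law of an expansion of finite rank. The features can be taken to be polynomials of bounded degree together with $\lceil\alpha\rceil^q-1$ further functions, one for each finite moment, and this number is optimal. Consequently, after one fixed increasing change of scale, every sufficiently smooth positive conditional density on a cube is exactly a polynomial regression of bounded degree with random coefficients. On the identity, logit or probit scale, instead, a generic such density stays at a positive distance from the generators of any given rank. As an application, we prove that smoothed maximum likelihood on the new scale is consistent for these densities with fixed rank, fixed features and no regularization.
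\end{abstract}

\section{Introduction}

The conditional law of a response $Y\in\R^q$ given covariates $X\in\R^d$ can always be written as the law of $\varphi(x,U)$, where $U$ is uniform noise and $\varphi$ is measurable \citep{kallenberg2002}. Generative methods estimate the map $\varphi$. This representation says nothing about the way in which $x$ and $U$ interact, and the interaction is what an architecture has to capture. The conditional push-forward neural networks (CPFN) of \cite{franco2025} separate the two variables,
\begin{equation}\label{eq:generator}
\varphi(x,u)=\sum_{i=1}^{r}\phi_i(x)\,\psi_i(u),
\end{equation}
and drop any requirement of invertibility in $u$. Their real-data experiments use the rank $r=50$ throughout, whereas their theory lets $\varphi$ range over all ranks.

At first sight, a fixed rank is a severe restriction. All sample paths $x\mapsto\varphi(x,u)$ lie in a single space of finite dimension, while a nonparametric conditional density contains infinitely many free functions of $x$. It is thus natural to regard \eqref{eq:generator} as a truncated series, whose bias only disappears as $r\to\infty$. We show that this view is correct for light tails and wrong for power-law tails.

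\paragraph{Literature review}
Most constructions of conditional generators rely on a monotone or triangular transport; see \cite{baptista2026} for a survey. Statistical guarantees are then obtained by approximating a reference generator, such as the conditional quantile function, with models of growing size \citep{zhou2023,schmidthieber2024,chai2026}. When a prescribed map is approximated by a separated expansion, the error is bounded below by the tail of its singular values. This is a known limitation of operator networks \citep{lanthaler2022}, and it rules out exactness at finite rank except in degenerate cases.

A generator, however, only has to be correct in law. This freedom is used numerically in polynomial chaos methods \citep{gruhlke2022,zhu2023}. It also underlies the universality theorems for mixed logit models \citep{mcfadden2000} and for mixtures of regressions \citep{norets2010}. These are approximation results, in which the number of features or of components may grow as the tolerance decreases. We are not aware of an exact representation, with finitely many features, of a full nonparametric class of conditional densities.

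\paragraph{Our contribution}
We prove such a representation, and we show that the finite moments of the response are the only obstruction to it within the classes considered.
\begin{itemize}
\item[\emph{(i)}] A sufficiently smooth conditional density with two-sided, product-type power-law tails of non-integer index $\alpha$ has an exact generator of finite rank (Theorem~\ref{thm:main}). Its features are polynomials of bounded degree and $\lceil\alpha\rceil^q-1$ further functions. For $\alpha<1$, polynomials suffice.
\item[\emph{(ii)}] Power-law tails can be created by rescaling. There is a fixed increasing function $\sigma$ such that every positive conditional density of class $C^{d+4}$ on $[0,1]^d\times[0,1]^q$ satisfies
$$Y\,|\,X=x\;\sim\;\sigma\big(\Pi(x)\big)\qquad\text{for all }x,$$
where $\Pi$ is a random polynomial map and $\sigma$ acts componentwise. The degree depends only on the dimensions and on the bounds satisfied by the density (Corollary~\ref{cor:bounded}).
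\item[\emph{(iii)}] For a generic smooth positive density, the number $\lceil\alpha\rceil^q-1$ cannot be lowered. On a scale where all moments are finite, no fixed rank gives a vanishing error (Theorem~\ref{thm:converse}).
\item[\emph{(iv)}] In the setting of \emph{(ii)}, minimizing the CPFN loss in integral form over $\psi$ alone is consistent at a polynomial rate whose exponent does not depend on $d$ (Theorem~\ref{thm:estimation}). The rank does not grow with the sample size.
\end{itemize}

\paragraph{A note on random coefficient regression}
Model \eqref{eq:generator} is a linear regression on $\phi(X)$ with random coefficients $\psi(U)$. For $q=1$, its conditional density is the Radon transform of the law of the coefficients. This fact is the basis of nonparametric estimation in that model \citep{beran1996,hoderlein2010}, and the model is regarded as a hypothesis to be tested \citep{breunig2018}. Our results show how much of its content comes from moment assumptions. Among the densities of Theorem~\ref{thm:main} with $\alpha<1$, the hypothesis of a polynomial regression with random coefficients, of unspecified degree, is always true.

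\paragraph{Outline of the paper}
Section~\ref{sec:method} presents the model and the idea of the construction. Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusions} discusses their limits. All proofs are in the Appendix.

\begin{remark}
The closest earlier results are range theorems for the Radon transform. In Helgason's theorem, rapid decay of a function corresponds to infinitely many moment conditions on its transform \citep{helgason1999}. \cite{solmon1987} and \cite{madych1988} showed that finitely many conditions correspond to polynomial decay. Our Lemma~\ref{lem:radon} is a version of this fact with power-law weights, proved from the classical back-projection formula. Those theorems produce \emph{signed} functions, as do the ridge representations of \cite{barron1993}, and a signed function cannot be sampled. The new points here are positivity without any smallness assumption on the target, vector responses, and the exact count of the features. We also use the flow of \cite{moser1965} and, for Theorem~\ref{thm:estimation}, the standard convexity argument for mixture likelihoods \citep{vandegeer2000}.
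\end{remark}

\section{Presentation of the proposed approach}
\label{sec:method}

Let $\X=[0,1]^d$ and $U\sim\mathcal U([0,1]^q)$. A \emph{generator of rank $r$} is a map of the form \eqref{eq:generator} with Borel \emph{features} $\phi_i:\X\to\R$ and Borel coefficients $\psi_i:[0,1]^q\to\R^q$. \cite{franco2025} allow each output coordinate to have its own features. Our generators are thus a special case of theirs, and each of their rank-$r$ maps is a generator of rank $rq$ in our sense.

Every probability law on $\R^{r\times q}$ is the law of $\psi(U)$ for some Borel $\psi$. Hence, once the features are fixed, the conditional laws that can be generated form a convex set. We shall use this repeatedly.

\subsection{Finite-rank generators: general idea}

Let $q=1$ and write $T=\varphi(x,U)$. If $T$ has a finite $l$-th moment, then $\E\, T^l$ is a polynomial in $\phi_1(x),\dots,\phi_r(x)$. At most $r$ of the conditional moments can therefore be algebraically independent. A response with all moments finite is subject to infinitely many constraints of this kind. A response with tail index $\alpha$ has only the moments of order $l<\alpha$.

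To show that nothing else stands in the way, we write the target as a mixture of three conditional laws, with weights that do not depend on $x$.
\begin{itemize}
\item[\emph{(i)}] The first carries most of the mass. It is obtained by approximating a transport map with a polynomial in $x$, and it leaves a small residual.
\item[\emph{(ii)}] The second uses one new feature for each finite moment, and cancels the moments of the residual.
\item[\emph{(iii)}] The third is a cloud of random affine functions with heavy-tailed coefficients. The remaining residual is the Radon transform of a signed density on these coefficients. That signed density has the same tails as the cloud and a much smaller amplitude, so adding it preserves positivity.
\end{itemize}
The third component absorbs all the terms that a truncated series would discard, and needs no feature beyond $1,x_1,\dots,x_d$.

\subsection{Model design and training}
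\label{subsec:training}

A \emph{link} is an increasing homeomorphism $\sigma$ from $\R$ onto an open interval containing $(0,1)$. For responses in $[0,1]^q$ we consider the model $\sigma(\varphi(x,U))$, with $\sigma$ applied componentwise. This amounts to generating $\sigma^{-1}(Y)$, and transformations of the response are already part of the CPFN methodology \citep[Section 2.3]{franco2025}.

Given the features $\phi$, a kernel $\kappa$ and $\kappa_\varepsilon=\varepsilon^{-q}\kappa(\cdot/\varepsilon)$, the smoothed density and the loss are
\begin{equation}\label{eq:loss}
f_\psi(y\,|\,x)=\int_{[0,1]^q}\kappa_\varepsilon\big(y-\sigma(\varphi(x,u))\big)\,du,\qquad
\mathscr L_n(\psi)=-\frac1n\sum_{i=1}^n\log\big[\delta+f_\psi(y_i\,|\,x_i)\big].
\end{equation}
For the identity link, this is the loss analyzed by Franco and Tedesco. With frozen features, it is a convex function of the law of $\psi(U)$, as in the mixture problem of \cite{kiefer1956}.

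\section{Theoretical analysis}
\label{sec:theory}

We write $\jp{t}=\sqrt{1+t^2}$, and $t^l=\prod_jt_j^{l_j}$ for $t\in\R^q$ and a multi-index $l$. The space of polynomials of degree at most $D$ in each of $x_1,\dots,x_d$ is denoted by $\mathscr P_D$. Norms in $C^k$ are the largest supremum of the derivatives of order at most $k$.

\subsection{A result of exact representation}

\begin{assumption}\label{ass:alpha}
The tail index $\alpha>0$ is not an integer.
\end{assumption}

Set $m=\lfloor\alpha\rfloor$, $N=d+m+4$ and $J=(m+1)^q-1$. Consider the probability densities
$$s(t)=c_\alpha\jp{t}^{-1-\alpha}\quad\text{on }\R,\qquad\qquad b(t)=\prod_{j=1}^qs(t_j)\quad\text{on }\R^q.$$
Up to scale, $s$ is Student's density with $\alpha$ degrees of freedom, and $J$ is the number of nonconstant monomials $t^l$ that are integrable against $b$. For $g\in C^k(\X\times\R^q)$, let
$$\|g\|_k=\max_{|\gamma|+|\beta|\le k}\;\sup_{x,t}\;\frac{|\partial_x^\gamma\partial_t^\beta g(x,t)|}{b(t)}\prod_{j=1}^q\jp{t_j}^{\beta_j}.$$

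\begin{assumption}\label{ass:density}
The conditional density $p(t\,|\,x)$ is of class $C^N$ on $\X\times\R^q$, and for some $\Lambda\ge1$ it satisfies $p\ge b/\Lambda$ and $\|p\|_N\le\Lambda$.
\end{assumption}

We say that $\varphi$ \emph{generates} $p$ if $\varphi(x,U)$ has density $p(\cdot\,|\,x)$ for every $x\in\X$.

\begin{theorem}[Exact finite rank]\label{thm:main}
Under Assumptions~\ref{ass:alpha} and~\ref{ass:density}, the following hold.
\begin{itemize}
\item[(i)] There are a degree $D=D(d,q,\alpha,\Lambda)$ and functions $\xi_1,\dots,\xi_J\in C^{N-2}(\X)$ such that $p$ is generated by a map whose features are the monomials of $\mathscr P_D$ and $\xi_1,\dots,\xi_J$. In particular, if $\alpha<1$, then $p$ is generated by a random polynomial.
\item[(ii)] There is $\eta_*=\eta_*(d,q,\alpha)\in(0,1]$ such that, if $\|p-b\|_{N-2}\le\eta_*$, then rank $d+2+J$ suffices.
\item[(iii)] If the features may be discontinuous, rank $C\Lambda^{2d}$ always suffices, where $C=C(d,q,\alpha)$.
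\end{itemize}
\end{theorem}

We now pass to bounded responses. Let $\mathscr C_L$ be the set of conditional densities $f(y\,|\,x)$ on $\X\times[0,1]^q$ with $f\ge1/L$ and $\|f\|_{C^N}\le L$. Let $\sigma_\alpha(t)=\int_{-\infty}^ts$ be the Student link.

\begin{corollary}\label{cor:bounded}
Under Assumption~\ref{ass:alpha}, there is $D=D(d,q,\alpha,L)$ with the following property. For every $f\in\mathscr C_L$ there is a generator $\varphi$, with features as in Theorem~\ref{thm:main}(i), such that $\sigma_\alpha(\varphi(x,U))$ has density $f(\cdot\,|\,x)$ for every $x\in\X$. If $\alpha<1$, the features are the monomials of $\mathscr P_D$, and they are the same for all $f\in\mathscr C_L$.
\end{corollary}

Indeed, $\jp{t}^j\sigma_\alpha^{(j)}(t)$ is bounded for every $j\ge1$. By the chain rule, $p(t\,|\,x)=f(\sigma_\alpha(t)\,|\,x)\,b(t)$ then satisfies Assumption~\ref{ass:density} with $\Lambda=C(d,q,\alpha)L$.

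\subsection{A converse result}

Let $\mathscr C^\infty$ be the set of strictly positive $C^\infty$ conditional densities on $\X\times[0,1]^q$, with the $C^\infty$ topology. It is an open subset of a closed affine subspace of a Fr\'echet space, hence a Baire space. A property is \emph{generic} if it holds on a countable intersection of dense open sets. We denote by $d_{\rm BL}$ the bounded Lipschitz distance, which metrizes weak convergence and is dominated by the $L^1$ distance.

\begin{theorem}[Each finite moment costs one feature]\label{thm:converse}
Let $\sigma$ be a link, and let $m\ge1$ be an integer such that $\int_0^1|\sigma^{-1}(y)|^m\,dy<\infty$. Put $J=(m+1)^q-1$. For generic $f\in\mathscr C^\infty$, the following hold.
\begin{itemize}
\item[(i)] If $\sigma(\varphi(x,U))$ has density $f(\cdot\,|\,x)$ for almost every $x$, then at least $J$ of the features of $\varphi$ are not polynomials.
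\item[(ii)] For every $r<J$, taking the infimum over all generators of rank $r$,
$$\inf_\varphi\int_\X d_{\rm BL}\Big(\mathrm{Law}\big[\sigma(\varphi(x,U))\big],\;f(\cdot\,|\,x)\Big)\,dx>0.$$
\end{itemize}
If $\sigma$ is the identity, or the logistic or normal distribution function, then for generic $f$ the inequality in (ii) holds for every $r$.
\end{theorem}

Taking $\sigma=\sigma_\alpha$ and $m=\lfloor\alpha\rfloor$ shows that the number $J$ in Theorem~\ref{thm:main}(i) is optimal. For $q=1$ and generic $f$ close to the uniform density, the least exact rank lies between $\lfloor\alpha\rfloor$ and $\lfloor\alpha\rfloor+d+2$. For the identity link, adding the smoothing noise of \eqref{eq:loss} raises the rank by at most one. Thus, for generic $f$ and uniform covariates, no CPFN of fixed rank is consistent on the original scale, whatever its size, bandwidth or training method.

\subsection{A result of consistency at fixed rank}

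Let $\alpha\in(0,1)$ and $\sigma=\sigma_\alpha$. Freeze the features to be the monomials of $\mathscr P_D$, where $D$ is at least the degree in Corollary~\ref{cor:bounded}. Let $\kappa$ be a Lipschitz density supported in $[-1,1]^q$ and even in each coordinate. Let $\{(x_i,y_i)\}_{i=1}^n$ be an \textit{iid} sample, where $X$ has an arbitrary law on $\X$ and $Y\,|\,X$ has density $f\in\mathscr C_L$. Finally, let $\hat\psi$ be an estimator with
$$\mathscr L_n(\hat\psi)\le\inf_\psi\mathscr L_n(\psi)+\frac1n.$$
The infimum may be taken over all Borel maps, or over all shallow networks, of any width, with a given continuous nonpolynomial activation.

\begin{theorem}[Consistency at fixed rank]\label{thm:estimation}
In this setting, let $n\ge3$, $\varepsilon=(\log n/n)^{1/(q+2)}\le1/2$ and $0<\delta\le\varepsilon$. Then
$$\E\,\E_X\big\|f(\cdot\,|\,X)-f_{\hat\psi}(\cdot\,|\,X)\big\|_{L^1(\R^q)}^2\le C\left(\frac{\log n}{n}\right)^{1/(q+2)},$$
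where $C$ depends only on $d,q,\alpha,L,D$ and $\kappa$.
\end{theorem}

We do not claim that this rate is optimal. Its interest is that it needs no constraint on $\psi$ and no training of $\phi$. The fixed rank itself has no cost in terms of minimax rates. Any estimator can be replaced by a nearly closest element of $\mathscr C_L$, which at most doubles its $L^1$ risk, up to an arbitrarily small term. By Corollary~\ref{cor:bounded}, the new estimator is generated exactly with rank $(D+1)^d$.

\begin{remark}[Assumptions discussion]
For $q=1$, Assumption~\ref{ass:density} covers finite mixtures of Student laws with $\alpha$ degrees of freedom whose weights, locations and positive scales depend smoothly on $x$. For $q>1$ it asks for product tails, which is the form that arises in Corollary~\ref{cor:bounded}. The lower bound on $p$ leaves room for the third component of the mixture. Assumption~\ref{ass:alpha} avoids a logarithmic divergence in Lemma~\ref{lem:radon}.
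\end{remark}

\begin{remark}[The role of non-invertibility]
Let $q=1$. A generator that is nondecreasing in $u$ is the conditional quantile function, so rank $r$ confines the quantile functions to a space of dimension $r$. Take $p=s+\sum_{i\ge1}\epsilon_i\zeta_i(x)g_i(t)$, where the $\zeta_i$ are smooth bumps with disjoint supports, each $g_i\ne0$ is smooth, has zero integral and is supported in $[i,i+1]$, and the $\epsilon_i>0$ are small enough. Where $\zeta_i\ne0$, the quantile function differs from that of $s$, and these differences have disjoint supports for distinct $i$. The monotone generator therefore has infinite rank, whereas Theorem~\ref{thm:main}(ii) provides a generator of rank $d+2+m$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For the smooth positive densities studied here, the need for a growing rank comes from the scale on which the response is generated. With power-law tails of non-integer index, finitely many features are exact, and the number of non-polynomial ones is, for a generic density, the number of finite moments. With light tails, no finite number is enough in general. A heavy-tailed link turns the whole class $\mathscr C_L$ into mixtures of one finite-dimensional family of regression functions.

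The results have limits. We assumed a product domain and a density bounded below, so supports that move with $x$ are not covered, and neither are integer tail indices. We did not try to minimize the smoothness $N$, and we gave no explicit bound on the degree $D$. The exact map $\psi$ is only Borel, and a finite network approximates it. Theorem~\ref{thm:estimation} concerns the loss in integral form and does not analyze an optimization algorithm. Whether heavy-tailed links also help in practice is a question for numerical experiments, which we have not carried out.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

The proof has five steps and uses the two lemmas of Appendix~\ref{app:aux}. Put $k=N-2=d+m+2$. Unless otherwise stated, constants depend only on $d,q,\alpha$. Let $\K_0=\{0,\dots,m\}^q$ and $\K=\K_0\setminus\{0\}$, so that $|\K|=J$. We call $g$ \emph{moment-free} if $\int t^lg(x,t)\,dt=0$ for all $l\in\K_0$ and $x\in\X$.

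Let $S$ be the probability density on $\R\times\R^d$ proportional to $(1+v^2+|w|^2)^{-(d+1+\alpha)/2}$. It is radial, and its one-dimensional marginals equal $s$. Under $S$, therefore, $v+w\cdot x$ has density $\lambda^{-1}s(\cdot/\lambda)$, where $\lambda=\lambda(x)=\sqrt{1+|x|^2}$. Define the conditional density
$$B(x,t)=\frac1q\sum_{j=1}^q\lambda^{-1}s(t_j/\lambda)\prod_{i\ne j}s(t_i),$$
and notice that $C_B=\|B\|_N$ is finite and at least $1$.

\paragraph{Step 1} \textit{If $g$ is moment-free, then $g=\sum_{j=1}^qg_j$, where $\|g_j\|_k\le C\|g\|_k$ and $\int t_j^ig_j\,dt_j=0$ for $0\le i\le m$.}

\begin{proof}
Choose $e_0,\dots,e_m\in C_c^\infty(\R)$ with $\int t^{i'}e_i(t)\,dt=\delta_{ii'}$ for $0\le i,i'\le m$, and put
$$Q_jg=\sum_{i=0}^me_i(t_j)\int t_j^i\,g\,dt_j.$$
Since $m<\alpha$, these operators are bounded for $\|\cdot\|_k$. Set $g_j=(I-Q_j)Q_{j-1}\cdots Q_1g$. Its moments in $t_j$ vanish up to order $m$. The sum of the $g_j$ telescopes to $g-Q_q\cdots Q_1g$, and $Q_q\cdots Q_1g=0$ because $g$ is moment-free.
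\end{proof}

\paragraph{Step 2} \textit{There is $\eta_0>0$ such that, if $g$ is moment-free and $\|g\|_k\le\eta_0$, then:
\begin{itemize}
\item[(a)] $B+g$ is generated with the features $1,x_1,\dots,x_d$;
\item[(b)] $b+g$ is generated with the features $1,\,1/\lambda,\,x_1/\lambda,\dots,x_d/\lambda$.
\end{itemize}}

\begin{proof}
Fix $j$ and freeze the variables $t_{-j}=(t_i)_{i\ne j}$. As a function of $(x,t_j)$, the term $g_j$ of Step 1 satisfies the hypotheses of Lemma~\ref{lem:radon}, with norm at most $C\eta_0\prod_{i\ne j}s(t_i)$. The lemma gives a function $h_j(v,w,t_{-j})$, jointly measurable by its explicit formula. If $\eta_0$ is small, then
$$|h_j(v,w,t_{-j})|\le\frac1qS(v,w)\prod_{i\ne j}s(t_i).$$
Hence $\frac1qS(v,w)\prod_{i\ne j}s(t_i)+h_j$ is nonnegative. Its total mass is $1/q$, since $\int h_j\,dv\,dw=\int g_j\,dt_j=0$. These $q$ functions thus define a probability law for $(j,v,w,t_{-j})$, which does not depend on $x$.

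Draw from this law, and output the vector whose $j$-th coordinate is $v+w\cdot x$ and whose other coordinates are $t_{-j}$. The output is affine in $x$, and its density is $B+\sum_jg_j=B+g$. This proves (a).

For (b), apply Lemma~\ref{lem:radon} to $\lambda^{-1}g_j(x,t_j/\lambda,t_{-j})$ instead. This function has the same vanishing moments and a comparable norm. Output $(v+w\cdot x)/\lambda$ in the $j$-th coordinate. The terms containing $S$ now contribute $b$, and $h_j$ contributes $g_j$.
\end{proof}

\paragraph{Step 3} \textit{There is $\eta_1>0$ with the following property. If $\|e\|_k\le\eta_1$ and $\int e(x,t)\,dt=0$ for all $x$, then there are $\xi_1,\dots,\xi_J\in C^k(\X)$ and a conditional density $b^*$, generated with the features $1,\xi_1,\dots,\xi_J$, such that $g=e-(b^*-b)$ is moment-free and $\|g\|_k\le\eta_0$.}

\begin{proof}
If $J=0$, take $b^*=b$ and $\eta_1=\eta_0$. Otherwise, let $\zeta\ge0$ be a nonzero smooth bump on $\R^q$. The fields $\nabla t^l$, $l\in\K$, are linearly independent on every ball, so their Gram matrix for the weight $\zeta b$ is invertible. Suitable linear combinations of the fields $\zeta\nabla t^l$ then give $\chi_l\in C_c^\infty(\R^q;\R^q)$ with
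$$\int\nabla t^{l'}\cdot\chi_l(t)\,b(t)\,dt=\delta_{ll'},\qquad l,l'\in\K.$$
For small $\xi\in\R^\K$, the map $t\mapsto t+\sum_l\xi_l\chi_l(t)$ is a diffeomorphism, equal to the identity outside a fixed ball. Let $b_\xi$ be the density of the image of $b$. Then $b_\xi-b$ is smooth in $(\xi,t)$, is supported in that ball, and vanishes for $\xi=0$.

The smooth map $\mathfrak m(\xi)=\big(\int t^l(b_\xi-b)\,dt\big)_{l\in\K}$ vanishes at $0$, where its differential is the identity. It thus has a smooth local inverse. For small $\eta_1$ we may define
$$\xi(x)=\mathfrak m^{-1}\Big(\big(\textstyle\int t^le(x,t)\,dt\big)_{l\in\K}\Big),\qquad b^*(x,t)=b_{\xi(x)}(t).$$
Since $m<\alpha$, we have $\|\xi\|_{C^k}\le C\eta_1$, whence $\|b^*-b\|_k\le C\eta_1$. By construction $g$ is moment-free, and $\|g\|_k\le C\eta_1\le\eta_0$ for small $\eta_1$. Finally, $b^*$ is the density of $V+\sum_l\xi_l(x)\chi_l(V)$ with $V\sim b$.
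\end{proof}

\paragraph{Step 4} \textit{For all $\Lambda'\ge1$ and $\eta>0$ there is $D\ge1$ with the following property. If $p_1$ satisfies Assumption~\ref{ass:density} with constant $\Lambda'$, then some conditional density $\tilde p$, generated with features in $\mathscr P_D$, satisfies $\|p_1-\tilde p\|_k\le\eta$.}

\begin{proof}
In this step, all bounds and all limits as $D\to\infty$ are uniform over the densities $p_1$ with a given $\Lambda'$. We write $C_b^j$ for the functions on $\X\times\R^q$ with bounded continuous derivatives up to order $j$. We use the standard interpolation fact that a family which is bounded in $C_b^j$ and tends to zero uniformly also tends to zero in $C_b^{j-1}$.

\emph{Change of variables.} Put $t_j=\sinh\theta_j$. Then $b(t)\,dt=\pi(\theta)\,d\theta$, with $\pi(\theta)=\prod_jc_\alpha\cosh^{-\alpha}\theta_j$. Since $\partial_{\theta_j}=\jp{t_j}\partial_{t_j}$, the norm $\|g\|_j$ is equivalent to the $C_b^j$ norm of $g/b$ as a function of $(x,\theta)$. Let $a$ denote $p_1/b$ in these variables. It is bounded in $C_b^N$ and bounded below, so Lemma~\ref{lem:moser} provides a transport $\Theta(x,u)=u+z(x,u)$ from $\pi$ to $a\pi$.

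\emph{Polynomial approximation.} Let $\mathfrak B_D$ be the tensor product Bernstein operator of degree $D$ in $x$. If $V\sim\pi$, then the vector $\widetilde T(x,V)$ with coordinates
$$\widetilde T_j(\cdot,u)=\mathfrak B_D\big[\sinh\Theta_j(\cdot,u)\big]$$
is a random polynomial with features in $\mathscr P_D$. We shall take $\tilde p$ to be its density.

The functions
$$A_j=\frac{\sinh\Theta_j}{\cosh u_j}=\sinh z_j+\tanh u_j\cosh z_j,\qquad
R_j=\frac{\cosh\Theta_j}{\cosh u_j}=\cosh z_j+\tanh u_j\sinh z_j$$
are bounded in $C_b^N$, and $R_j\ge e^{-|z_j|}$ is bounded below. The operator $\mathfrak B_D$ commutes with derivatives in $u$, does not increase the supremum of any derivative in $x$, and approximates Lipschitz functions with error $O(D^{-1/2})$. Consequently $\epsilon_j=(\mathfrak B_DA_j-A_j)/R_j$ is bounded in $C_b^N$ and tends to zero uniformly. Moreover,
$$\widetilde T_j=\sinh\Theta_j+\epsilon_j\cosh\Theta_j.$$

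By the implicit function theorem and compactness, the equation
$$\sinh H+\rho\,(\cosh H-1)=\epsilon$$
has a smooth solution $H(\rho,\epsilon)$ for $\rho\in[-1,1]$ and small $|\epsilon|$, with $H(\rho,0)=0$. The addition formula shows that, for large $D$,
$$\widetilde T_j=\sinh\widetilde\Theta_j,\qquad\text{where}\qquad\widetilde\Theta_j=\Theta_j+H(\tanh\Theta_j,\epsilon_j).$$
Thus $\widetilde\Theta-\Theta$ is bounded in $C_b^N$ and tends to zero uniformly, hence also in $C_b^1$.

\emph{Convergence of the densities.} In what follows, inverses are taken for fixed $x$. For large $D$, the map $\widetilde\Theta\circ\Theta^{-1}$ is the identity plus a map with Lipschitz constant at most $1/2$. So $\widetilde\Theta(x,\cdot)$ is a diffeomorphism of $\R^q$, and the inverse of its Jacobian is bounded. By the inverse function theorem, $\tilde y(x,\theta)=\widetilde\Theta^{-1}(x,\theta)-\theta$ is bounded in $C_b^N$. It tends to $\Theta^{-1}(x,\theta)-\theta$ uniformly, hence in $C_b^1$. The density of $\widetilde\Theta(x,V)$ is $\tilde a\pi$, where
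$$\tilde a=\exp\Big(\int_0^1\nabla\log\pi(\theta+\mu\tilde y)\cdot\tilde y\,d\mu\Big)\,\big|\det(I+\partial_\theta\tilde y)\big|,$$
and the same formula with $\Theta$ in place of $\widetilde\Theta$ gives $a$. The field $\nabla\log\pi$ is bounded together with all its derivatives. Therefore $\tilde a$ is bounded in $C_b^{N-1}$ and tends to $a$ uniformly. By interpolation $\tilde a\to a$ in $C_b^{N-2}$, that is, $\|p_1-\tilde p\|_k\to0$.
\end{proof}

\paragraph{Step 5} \textit{Theorem~\ref{thm:main} holds.}

\begin{proof}
(i) Let $\tau=[2\Lambda(1+C_B)]^{-1}\le1/4$, so that $\tau(b+B)\le p/2$. Then
$$p_1=\frac{p-\tau b-\tau B}{1-2\tau}$$
is a conditional density, and it satisfies Assumption~\ref{ass:density} with a constant $\Lambda'=\Lambda'(d,q,\alpha,\Lambda)$. Apply Step 4 to $p_1$ with $\eta=\tau\eta_1$, and put $e=\tau^{-1}(1-2\tau)(p_1-\tilde p)$. Then $\|e\|_k\le\eta_1$ and $\int e\,dt=0$. With $b^*$ and $g$ as in Step 3,
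$$p=(1-2\tau)\,\tilde p+\tau(b+B+e)=(1-2\tau)\,\tilde p+\tau\,b^*+\tau\,(B+g).$$
By Steps 4, 3 and 2(a), respectively, the three conditional densities on the right are generated with features in $\mathscr P_D+\mathrm{span}\{\xi_1,\dots,\xi_J\}$. The weights do not depend on $x$, so the same is true of $p$.

(ii) Let $\eta_*=\min\{1,\eta_1/2\}$, and apply Step 3 to $e=2(p-b)$. Then $p=\frac12b^*+\frac12(b+g)$. By Steps 3 and 2(b), the features $1,1/\lambda,x_1/\lambda,\dots,x_d/\lambda,\xi_1,\dots,\xi_J$ suffice. This argument only uses $\|p-b\|_k\le\eta_*$.

(iii) Partition $\X$ into cubes of side $h$, where $1/h=\lceil d\Lambda^2/\eta_*\rceil$. On a cube with lowest corner $x_0$, write $x=x_0+hx'$ and $e'(x',t)=p(t\,|\,x)-p(t\,|\,x_0)$. Then $\|e'\|_k\le d\Lambda h\le\eta_*/\Lambda$, and
$$p(\cdot\,|\,x)=\big[p(\cdot\,|\,x_0)-b/\Lambda\big]+\Lambda^{-1}\big[b+\Lambda e'(x',\cdot)\big].$$
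The first bracket is nonnegative and does not depend on $x$, so it only needs the constant feature. The second is a conditional density to which (ii) applies. Multiplying the features of each cube by its indicator gives a generator of rank $(d+2+J)h^{-d}\le C\Lambda^{2d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:converse}}

Let $\K_0$ and $\K$ be defined as before, with the present $m$. For $f\in\mathscr C^\infty$ and $l\in\K$, put
$$M_l(x)=\int_{[0,1]^q}\sigma^{-1}(y)^l\,f(y\,|\,x)\,dy,\qquad M=(M_l)_{l\in\K}.$$
These integrals converge absolutely. They define $C^\infty$ functions of $x$ that depend continuously on $f$.

\paragraph{Step 1} \textit{For generic $f$, the set $\{x:P(x,M(x))=0\}$ is Lebesgue null for every nonzero polynomial $P$.}

\begin{proof}
Let $\mathscr B_n$ be the set of those $f$ for which this set has measure at least $1/n$ for some $P$ of degree at most $n$ whose coefficient vector has unit norm. Suppose that $f_i\to f$, with $f_i\in\mathscr B_n$ and corresponding polynomials $P_i$. Along a subsequence, $P_i\to P$. The points lying in infinitely many of the zero sets form a set of measure at least $1/n$, on which $P(x,M(x))=0$. So $\mathscr B_n$ is closed.

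It remains to show that the complement of $\bigcup_n\mathscr B_n$ is dense. The functions $\sigma^{-1}(y)^l$, $l\in\K_0$, are linearly independent on $(0,1)^q$. Hence there are $e_l\in C_c^\infty((0,1)^q)$ with $\int e_l(y)\,\sigma^{-1}(y)^{l'}dy=\delta_{ll'}$ for $l,l'\in\K_0$. Given $f$, approximate each $M_l$ in $C^\infty$ by
$$\widetilde M_l(x)=P_l(x)+\eta\,e^{c_lx_1},$$
where $P_l$ is a polynomial, $\eta>0$ is small, and the real numbers $c_l$ are rationally independent. Then $f+\sum_{l\in\K}(\widetilde M_l-M_l)(x)\,e_l(y)$ belongs to $\mathscr C^\infty$, is close to $f$, and has moments $\widetilde M$.

Exponentials with distinct exponents are linearly independent over the polynomials. The functions $x_1,\dots,x_d$ and $e^{c_lx_1}$ are therefore algebraically independent, and so are $x_1,\dots,x_d$ and $\widetilde M_l$. For $P\ne0$, the function $P(x,\widetilde M(x))$ is thus analytic and nonzero, and its zero set is null.
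\end{proof}

\paragraph{Step 2} \textit{Let $A\subset\X$ and $\phi:A\to\R^r$, and let $\Psi_1,\dots,\Psi_r$ be random vectors in $\R^q$. Suppose that $\sigma(\sum_i\phi_i(x)\Psi_i)$ has density $f(\cdot\,|\,x)$ for all $x\in A$. Then $M_l=Q_l\circ\phi$ on $A$, for some polynomials $Q_l$ of degree at most $mq$.}

\begin{proof}
Expanding the product gives $(\sum_i\phi_i(x)\Psi_i)^l=\Phi(x)\cdot\Xi$. Here $\Phi(x)$ lists the monomials of degree $|l|\le mq$ in $\phi(x)$, and the random vector $\Xi$ does not depend on $x$. The vectors $c$ for which $c\cdot\Xi$ is integrable form a linear subspace, which contains $\Phi(x)$ for every $x\in A$. On this subspace $c\mapsto\E[c\cdot\Xi]$ is linear, so it equals $c\cdot\ell$ for some vector $\ell$. Thus $M_l(x)=\Phi(x)\cdot\ell$.
\end{proof}

\paragraph{Step 3} \textit{Theorem~\ref{thm:converse} holds.}

\begin{proof}
Let $f$ be as in Step 1.

(i) Suppose that only $J'<J$ features are not polynomials. By Step 2, the $d+J$ functions $x_1,\dots,x_d,(M_l)_{l\in\K}$ are, almost everywhere, polynomials in $d+J'$ functions. They then satisfy a nontrivial polynomial relation almost everywhere, against Step 1.

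(ii) Since $r<J$, we can fix $n_0$ with $\binom{n_0+J}{J}>\binom{n_0mq+r}{r}$. By comparing dimensions, for any $J$ polynomials $Q_l$ in $r$ variables, of degree at most $mq$, there is a nonzero polynomial $P$ of degree at most $n_0$ with $P\circ Q=0$.

Assume that the infimum is zero. Passing to a subsequence, we find generators $\varphi_n$ of rank $r$ and a set $A$ of full measure such that $\sigma(\varphi_n(x,U))$ converges in law to $f(\cdot\,|\,x)$ for all $x\in A$. By the continuous mapping theorem, $\varphi_n(x,U)$ converges in law as well. By Step 1, the monomials in $M$ of degree at most $n_0$ are linearly independent on $A$. Hence there are points $x^1,\dots,x^I\in A$, with $I\ge r$, such that no nonzero polynomial of degree at most $n_0$ vanishes at all of $M(x^1),\dots,M(x^I)$.

Let $W_n$ be the random $I\times q$ matrix with rows $\varphi_n(x^i,U)$. Its columns lie in a deterministic subspace $V_n\subset\R^I$ of dimension $r$. The sequence $W_n$ is tight and the Grassmannian is compact. Along a further subsequence, $W_n$ converges in law to some $W$ and $V_n$ converges to some $V$, and the columns of $W$ lie in $V$ almost surely. Expanding them in a basis of $V$ gives an exact representation of rank $r$ on $\{x^1,\dots,x^I\}$. By Step 2 and the choice of $n_0$, a nonzero polynomial of degree at most $n_0$ vanishes at all the $M(x^i)$, which is a contradiction.

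For the identity, logistic and normal links, every $m$ is admissible. The last assertion follows by intersecting the corresponding generic sets.
\end{proof}

\section{Proof of Theorem~\ref{thm:estimation}}

Let $P$ and $P_n$ denote the population and empirical means, let $\Omega=[0,1]^q$, and let $r=(D+1)^d$. By Corollary~\ref{cor:bounded}, there is $\psi^*$ such that $f^*=f_{\psi^*}$ equals $f*\kappa_\varepsilon$, where $f$ is extended by zero. For $y\in\Omega$, at least one orthant of the cube $y+\varepsilon[-1,1]^q$ lies in $\Omega$. Using also that $f$ is Lipschitz on $\Omega$, we get for every $x$
\begin{equation}\label{eq:fstar}
2^{-q}/L\le f^*\le L\quad\text{on }\Omega,\qquad\qquad\|f-f^*\|_{L^1(\Omega)}\le C\varepsilon.
\end{equation}
Shallow networks are dense in $C([0,1]^q)$ \citep[Theorem 3.1]{pinkus1999}, hence dense for convergence in measure, under which $\mathscr L_n$ is continuous. For both choices of hypothesis class, then, $\mathscr L_n(\hat\psi)\le\mathscr L_n(\psi^*)+1/n$. Define
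$$\Delta=\sup_\psi\Big|(P_n-P)\log\Big(\delta+\frac{f_\psi+f^*}{2}\Big)\Big|.$$

\paragraph{Step 1} \textit{We have $\E_X\|f-f_{\hat\psi}\|_{L^1(\R^q)}^2\le C(\varepsilon+\Delta)$.}

\begin{proof}
Let $\bar f=\delta+(f_{\hat\psi}+f^*)/2$. By concavity, $P_n\log\bar f\ge P_n\log(\delta+f^*)-1/(2n)$. Both logarithms belong to the family defining $\Delta$. Together with \eqref{eq:fstar} and $1/n\le\varepsilon$, this gives
$$P\log\frac f{\bar f}\le P\log\frac f{\delta+f^*}+\frac1{2n}+2\Delta\le P\,\frac{|f-f^*|}{f^*}+\frac1{2n}+2\Delta\le C\varepsilon+2\Delta.$$
For each $x$ we have $\int_\Omega\bar f\le1+\delta\le2$. The inequality $\log z\le2(\sqrt z-1)$ and the Cauchy--Schwarz inequality yield
$$\int_\Omega f\log\frac f{\bar f}\;\ge\;\int_\Omega\big(\sqrt f-\sqrt{\bar f}\big)^2-\delta\;\ge\;\frac16\|f-\bar f\|_{L^1(\Omega)}^2-\delta.$$
Finally, $f_{\hat\psi}-f=2(\bar f-f)-2\delta-(f^*-f)$ on $\Omega$. Moreover, $\|f-f_{\hat\psi}\|_{L^1(\R^q)}\le2\|f-f_{\hat\psi}\|_{L^1(\Omega)}$, because both are probability densities and $f$ is supported in $\Omega$. The claim follows from \eqref{eq:fstar} and $\delta\le\varepsilon$.
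\end{proof}

\paragraph{Step 2} \textit{We have $\E\Delta\le C\varepsilon$, which completes the proof.}

\begin{proof}
By \eqref{eq:fstar}, at each sample point the map $z\mapsto\log(\delta+(z+f^*)/2)$ is $2^qL$-Lipschitz on $[0,\infty)$, and its value at $0$ is bounded by a constant. Let $\epsilon_i$ be independent random signs. We apply symmetrization and the contraction principle \citep[Chapter 11]{boucheron2013}. Since each $f_\psi$ is a mixture, we obtain
$$\E\Delta\le\frac C{\sqrt n}+C\,\E\sup_{Z\in\R^{r\times q}}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,\kappa_\varepsilon\big(y_i-\sigma(Z^\top\phi(x_i))\big)\Big|.$$
Condition on $x_1,\dots,x_n$, and round each coordinate of $\sigma(Z^\top\phi(x_i))$ down to a multiple of $n^{-3}$. Since $\varepsilon\ge n^{-1/q}$, this changes each summand by at most $C\varepsilon^{-q-1}n^{-3}\le C/n$. The rounded values are determined by at most $n^4$ affine inequalities in each column of $Z$. By Sauer's lemma, they form at most $(1+n^4)^{rq}$ patterns, and these depend only on the $x_i$.

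For each pattern, the summands are conditionally independent and centered. They are bounded by $C\varepsilon^{-q}$, and their variance is at most $C\varepsilon^{-q}$ because $f\le L$. Bernstein's inequality and a union bound give
$$\E\Delta\le C\left(\frac1{\sqrt n}+\sqrt{\frac{\log n}{n\varepsilon^q}}+\frac{\log n}{n\varepsilon^q}\right)\le C\varepsilon,$$
as $\log n/(n\varepsilon^q)=\varepsilon^2$.
\end{proof}

\section{Auxiliary results}
\label{app:aux}

\begin{lemma}[Weighted right inverse of the Radon transform]\label{lem:radon}
Let Assumption~\ref{ass:alpha} hold, with $q=1$ and $k=d+m+2$. Suppose that $\|g\|_k<\infty$ and that $\int t^ig(x,t)\,dt=0$ for $0\le i\le m$ and all $x\in\X$. Then there is a function $h$ on $\R\times\R^d$ with
$$|h(v,w)|\le C\|g\|_k\,S(v,w)$$
such that, for every $x\in\X$, the image of the signed measure $h\,dv\,dw$ under $(v,w)\mapsto v+w\cdot x$ has density $g(x,\cdot)$.
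\end{lemma}

\begin{proof}
If $d$ is odd, regard $g$ as a function on $[0,1]^{d+1}\times\R$ that does not depend on $x_{d+1}$. Apply the even case, set $x_{d+1}=0$ and integrate out $w_{d+1}$. This turns the density $S$ for $d+1$ covariates into the one for $d$ covariates. It therefore suffices to treat even $d$, using $d+m+1$ derivatives.

Normalize $\|g\|_k=1$. By higher-order reflections across the faces of $\X$ and a cutoff, extend $g$ to $x\in\R^d$, with support in a ball $|x|\le R$, where $R\ge1$. The extension is linear and acts on $x$ only. It thus preserves the vanishing moments and, up to a constant, the weighted bounds. Define
$$h(v,w)=\frac{(-1)^{d/2}}{(2\pi)^d}\int_{\R^d}(\partial_t^dg)(x,v+w\cdot x)\,dx.$$

\paragraph{Decay} Let $\varrho=1+|v|+|w|$. We need $|h|\le C\varrho^{-d-1-\alpha}$. If $|w|\le1$ or $|v|\ge2R|w|$, then $\jp{v+w\cdot x}\ge\varrho/C$ for $|x|\le R$, and the bound follows from $|\partial_t^dg|\le C\jp{t}^{-d-1-\alpha}$.

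In the remaining case $|w|\ge\varrho/C$. Since the moments of $g$ vanish, the function
$$G(x,t)=\int_{-\infty}^t\frac{(t-t')^m}{m!}\,g(x,t')\,dt'=-\int_t^{\infty}\frac{(t-t')^m}{m!}\,g(x,t')\,dt'$$
has the two expressions shown. It satisfies $\partial_t^{m+1}G=g$. Using the first expression for $t\le0$ and the second for $t\ge0$, we find
$$|\partial_x^\gamma G(x,t)|\le C\jp{t}^{m-\alpha},\qquad|\gamma|\le d+m+1.$$
Let $\partial_e$ be the derivative in $x$ along $e=w/|w|$. If $H$ is $C^1$ and compactly supported in $x$, the derivative of $x\mapsto H(x,v+w\cdot x)$ along $e$ integrates to zero. That is,
$$\int(\partial_tH)(x,v+w\cdot x)\,dx=-\frac1{|w|}\int(\partial_eH)(x,v+w\cdot x)\,dx.$$
Applying this identity $d+m+1$ times to $\partial_t^dg=\partial_t^{d+m+1}G$, we get
$$|h(v,w)|\le C|w|^{-d-m-1}\int_{|x|\le R}|v+w\cdot x|^{m-\alpha}\,dx=C|w|^{-d-1-\alpha}\int_{|x|\le R}\Big|\frac v{|w|}+e\cdot x\Big|^{m-\alpha}dx.$$
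The last integral is bounded uniformly in $v$ and $w$, because $0<\alpha-m<1$.

\paragraph{Inversion} We now know that $h$ is integrable. Let $\hat g(x,\omega)=\int e^{-i\omega t}g(x,t)\,dt$. Since $d$ is even,
$$\int e^{-i\omega v}h(v,w)\,dv=\frac{|\omega|^d}{(2\pi)^d}\int e^{i\omega w\cdot x'}\,\hat g(x',\omega)\,dx'.$$
For $\omega\ne0$, multiply by $e^{-i\omega w\cdot x}$, integrate in $w$, and take $\omega w$ as the new variable. The function $\hat g(\cdot,\omega)$ belongs to $C_c^{d+1}(\R^d)$, so Fourier inversion applies and gives
$$\iint e^{-i\omega(v+w\cdot x)}h(v,w)\,dv\,dw=\hat g(x,\omega).$$
By continuity this also holds for $\omega=0$. The two signed measures in the statement thus have the same Fourier transform.
\end{proof}

\begin{lemma}[Transport with bounded displacement]\label{lem:moser}
Let $\pi(\theta)=\prod_j\pi_1(\theta_j)$, where $\pi_1=c_\alpha\cosh^{-\alpha}$. Let $a\in C_b^N(\X\times\R^q)$ satisfy $\|a\|_{C^N}\le K$, $a\ge1/K$ and $\int a(x,\cdot)\,\pi=1$ for all $x$. Then there are diffeomorphisms $\Theta(x,\cdot)$ of $\R^q$ that push $\pi$ forward to $a(x,\cdot)\pi$. Moreover, $\Theta(x,u)-u$ and $\Theta^{-1}(x,\theta)-\theta$ are bounded in $C_b^N$ by a constant that depends only on $d,q,\alpha$ and $K$.
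\end{lemma}

\begin{proof}
Let $E_j$ denote averaging in $\theta_j$ against $\pi_1$, and put $a_j=(I-E_j)E_{j-1}\cdots E_1(1-a)$. Then $\sum_ja_j=1-a$, $E_ja_j=0$, and $a_j$ is bounded in $C_b^N$. Integrating in the $j$-th variable only, define
$$W_j=\frac1{\pi_1(\theta_j)}\int_{-\infty}^{\theta_j}a_j\pi_1=-\frac1{\pi_1(\theta_j)}\int_{\theta_j}^{\infty}a_j\pi_1.$$
Since $\int_{|\theta_j|}^\infty\pi_1\le C\pi_1(\theta_j)$, the function $W_j$ is bounded, and so are its derivatives up to order $N$ in the variables other than $\theta_j$. The identity
$$\partial_{\theta_j}W_j=a_j+\alpha\tanh(\theta_j)\,W_j$$
bounds the remaining derivatives by induction. Hence $W=(W_1,\dots,W_q)$ is bounded in $C_b^N$, and $\mathrm{div}_\theta(\pi W)=(1-a)\pi$.

For $\mu\in[0,1]$, set $\pi_\mu=(1-\mu+\mu a)\pi$ and $v_\mu=W/(1-\mu+\mu a)$. Then
$$\partial_\mu\pi_\mu+\mathrm{div}_\theta(\pi_\mu v_\mu)=0,$$
and $v_\mu$ is bounded in $C_b^N$ uniformly in $\mu$. Let $\Theta(x,\cdot)$ be the flow of $v_\mu(x,\cdot)$ from $\mu=0$ to $\mu=1$. By Liouville's formula, it pushes $\pi$ forward to $a\pi$. The bounds on $\Theta$ follow from the variational equations and Gr\"onwall's inequality. The same argument applies to its inverse, which is the backward flow.
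\end{proof}

\end{document}
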